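# SharedRep-RLHF Revisited: A Short, Gap-Free Proof of a Corrected Sample Complexity Bound

Claude

*Autonomous unpublished manuscript*

**Abstract:** Mukherjee, Bullo and Gündüz bound the sample complexity of SharedRep-RLHF by the larger of two terms. One is governed by the coverage of the pooled preference data, and the other by an entropy gap between annotator groups. We show that this theorem is false as stated: with at least two groups and two latent traits, no algorithm satisfies it. We then give a self-contained proof, under a page long, of a corrected theorem. The estimator and the policy rule are kept, the entropy-gap term disappears, and the squared confidence width is multiplied by a computable imbalance factor. This factor equals one when there is a single group or a single trait. In all other cases its linear dependence on the imbalance is unavoidable.

## 1 Motivation & Overview

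Reinforcement learning from human feedback (RLHF) aligns a language model by fitting a reward to pairwise comparisons and then optimizing it under a KL penalty. When annotators form groups that disagree, MaxMin-RLHF (Chakraborty et al., 2024) fits one reward per group and maximizes the smallest. Mukherjee, Bullo and Gündüz (2025), henceforth MBG, couple these rewards through a shared linear representation. Their main result (MBG, Theorem 4.2) bounds the total number of comparisons needed to learn a nearly optimal max-min policy. We ask what part of this result is true, and how simply it can be proved.

**Single versus multiple rewards.** For a single reward, the standard offline analysis combines a confidence bound for the Bradley–Terry maximum likelihood estimate (MLE) (Shah et al., 2016; Zhu et al., 2023) with pessimism (Jin et al., 2021). Xiong et al. (2024) carry it over to the KL-regularized objective. For several groups, the closest work besides MBG is Zhong et al. (2024). They already combine a shared low-rank representation with pessimistic max-min welfare, for an unregularized objective and under a diversity condition on the groups. Park et al. (2024) also learn representations from heterogeneous feedback. Xiong and Singh (2025) treat KL-regularized nonlinear aggregation, including the minimum, with an iterative projection algorithm.

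**Drawbacks of the existing analysis.** MBG first try to identify the worst-off group. Their argument passes through Gibbs entropies, a Fannes-type inequality, a series expansion of partition functions and the Lambert $W$ function, and it also invokes the analysis of Xiong et al. (2024). Two of its ingredients fail.

* Their Lemma 3.3 asserts that every group's parameter is estimated at the rate of the entire dataset. In its proof, the error vector of group $u$ is taken outside a sum over $u$. Section 4 shows that the lemma itself is false.
* Their Lemma 4.1 asserts that the worst-off group has the Gibbs distribution of largest entropy. Take one prompt, responses $y\in\{0,1\}$, a uniform reference policy, and rewards $r_1(y)=0$ and $r_2(y)=-y$. Group 2 is strictly worse off at the optimum, yet group 1 has strictly larger entropy.

**Contributions.** We do not prove MBG's theorem as printed, because it is false. We prove the following instead.

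*Short proof:* Theorem 4.1 gives their guarantee with an explicit imbalance factor and no gap term. The worst-off group never has to be identified, since the minimum of several numbers moves no more than the numbers themselves. The whole proof (Appendices A and B) uses only Taylor's theorem, Cauchy–Schwarz, Hoeffding's lemma and Markov's inequality. It imports no RLHF result and does not recover the representation, so it needs no diversity condition.

*Lower bound:* Theorem 4.3 refutes the printed statement for every algorithm. It also shows that our dependence on the imbalance is sharp.

*Provenance:* The techniques are standard. We take the likelihood comparison from Shah et al. (2016) and Zhu et al. (2023), the Gaussian linearization from Hsu et al. (2012), the pessimism argument from the works above, and the testing argument from Assouad (1983). What we add is the corrected statement, its direct derivation and the counterexample.

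## 2 Preliminaries

In this section we fix the model and state the result under study.

**SharedRep-RLHF.** Prompts and responses lie in finite sets $\mathcal X$ and $\mathcal Y$. The prompt distribution $\rho$, the reference policy $\pi_{\rm ref}$, the feature map $\phi:\mathcal X\times\mathcal Y\to\mathbb R^d$ and the parameter $\beta>0$ are known. There are $U$ groups and $K$ latent traits.

**Assumption 2.1 (Linear reward).** Group $u$ has reward $\langle\phi(x,y),\theta_u^\star\rangle$, where $\theta_u^\star=B^\star w_u^\star$. The columns of $B^\star\in\mathbb R^{d\times K}$ have norm at most $B_{\max}$, each $w_u^\star$ is a probability vector, and $\|\phi\|\le L_{\max}$.

In comparison $i\in[N]$, an annotator of group $u_i$ sees responses $y_i,y_i'$ to a prompt $x_i$. We call $(x_i,y_i,y_i',u_i)_{i\in[N]}$ the *design*, and we condition on it unless stated otherwise. Put $a_i\triangleq\phi(x_i,y_i)-\phi(x_i,y_i')$. The labels $z_i\in\{0,1\}$ are independent, with

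$$\mathbb P(z_i=1)=\sigma\big(\langle a_i,\theta^\star_{u_i}\rangle\big),\qquad \sigma(t)\triangleq(1+e^{-t})^{-1}.$$

For a policy $\pi$, let $\mu(\pi)\triangleq\mathbb E_{x\sim\rho,\,y\sim\pi(\cdot|x)}[\phi(x,y)]$ and $R(\pi)\triangleq\mathbb E_{x\sim\rho}\,D_{\rm KL}(\pi(\cdot|x)\,\|\,\pi_{\rm ref}(\cdot|x))$. The learner competes with a maximizer $\pi^\star$ of

$$J(\pi)\triangleq\min_{u\in[U]}\langle\mu(\pi),\theta_u^\star\rangle-\beta R(\pi).$$

**The algorithm.** Write $\|v\|_A\triangleq\sqrt{v^\top Av}$ and $\lambda\triangleq1/N$. For $\delta\in(0,1)$, define

$$\Sigma\triangleq\frac1N\sum_i a_ia_i^\top,\qquad \gamma\triangleq\sigma'(2L_{\max}B_{\max}),\qquad C_\delta\triangleq\frac{d+\log(1/\delta)}{\gamma^2},$$

$$\Gamma(\pi)\triangleq\|\mu(\pi)\|_{(\Sigma+\lambda I)^{-1}},\qquad \eta\triangleq C_{\rm SR}\sqrt{\frac{C_\delta+B_{\max}^2}{N}}.$$

Algorithm 1 of MBG computes an MLE $(\widehat B,\widehat w_1,\dots,\widehat w_U)$ over the parameters allowed by Assumption 2.1. Put $\widehat\theta_u\triangleq\widehat B\widehat w_u$, and let $\widehat J$ denote $J$ with each $\theta^\star_u$ replaced by $\widehat\theta_u$. The output is

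$$\widetilde\pi\in\arg\max_\pi\ \big\{\widehat J(\pi)-\eta\,\Gamma(\pi)\big\}.\tag{1}$$

**The claimed guarantee.** Let $\nu_u^\star(y|x)\propto\pi_{\rm ref}(y|x)\exp(\langle\phi(x,y),\theta_u^\star\rangle/\beta)$, and let $H_u$ be its entropy averaged over $x\sim\rho$. Let $u^\star$ be the worst-off group under $\pi^\star$, and define

$$\Delta_{\min}\triangleq\min_{u\ne u^\star}|H_u-H_{u^\star}|,\qquad \psi_u\triangleq\frac{C_\delta+B_{\max}^2}{\beta^2}\Big(\max_x\mathbb E_{y\sim\nu_u^\star(\cdot|x)}\|\phi(x,y)\|_{(\Sigma+\lambda I)^{-1}}\Big)^2.$$

Set $f(t)\triangleq t^{-4}$ for $t>2/e$, and $f(t)\triangleq\exp(-4W_{-1}(-t/2))$ otherwise, where $W_{-1}$ is the lower real branch of the Lambert function.

**Claim 2.2 (MBG, Theorem 4.2).** *Under Assumption 2.1, with $C_{\rm SR}$ a universal constant, $\mathbb P(J(\pi^\star)-J(\widetilde\pi)\le\varepsilon)>1-\delta$ whenever $N$ is at least*

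$$N^{\rm SR}\triangleq\max\Big\{N_{\rm MaxMin},\ O\Big(\frac{C_\delta\,\Gamma(\pi^\star)^2}{\varepsilon^2}\Big)\Big\},\qquad N_{\rm MaxMin}\triangleq O\Big(\max_u\psi_u\cdot f\Big(\frac{\Delta_{\min}}{\log|\mathcal Y|+2}\Big)\Big).$$

We adopt two conventions, neither of which affects the counterexample. First, MBG's main text evaluates $\gamma$ at $L_{\max}B_{\max}$, whereas their Appendix B uses $2L_{\max}B_{\max}$, the actual range of the logits. We use the latter. Second, their $\varepsilon$-term drops the summand $B_{\max}^2$ that appears in $\eta$, and we keep it. For $L_{\max}\ge1$ this costs at most a factor of two, since then $B_{\max}^2\le C_\delta$.

## 3 Estimator Concentration

In this section we state a valid replacement for MBG's Lemma 3.3. Proofs appear in the appendix.

**Definitions.** The pooled and group-wise design matrices are

$$V\triangleq I+\sum_i a_ia_i^\top=N(\Sigma+\lambda I),\qquad V_u\triangleq I+\sum_{i:\,u_i=u}a_ia_i^\top.$$

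The *imbalance* $\kappa\ge1$ is the least number such that $V\preceq\kappa V_u$ for all $u$. It is always finite and can be computed from the design, so it introduces no new assumption. Define

$$\alpha\triangleq\begin{cases}1,&K=1,\\[2pt] \kappa\,\big(1+\tfrac{\log U}{d}\big),&K\ge\max\{U,2\},\\[2pt] \kappa\,U,&1<K<U.\end{cases}$$

In particular, $\alpha\le\kappa U$ always, and $\alpha=1$ if $\min\{K,U\}=1$.

**Lemma 3.1 (Estimator concentration).** *Under Assumption 2.1, with probability greater than $1-\delta$,*

$$\max_{u\in[U]}\|\widehat\theta_u-\theta_u^\star\|_{\Sigma+\lambda I}\ \le\ \eta_0\triangleq2\sqrt{\frac{\alpha\,(C_\delta+B_{\max}^2)}{N}}.$$

**Remark 3.2.** Suppose the $a_i$ are independent with a common law not concentrated at $0$, and group $u$ supplies a limiting fraction $q_u>0$ of the data. The law of large numbers, applied on the span of the support, gives $\kappa\to1/\min_uq_u$ almost surely. Thus $\kappa$ is essentially the reciprocal of the minority's share.

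## 4 Sample Complexity of SharedRep-RLHF

We now state the corrected theorem, and then show that the correction is necessary.

**Performance guarantees.**

**Theorem 4.1 (Sample complexity).** *Let Assumption 2.1 hold, and let $C_{\rm SR}\ge2\sqrt\alpha$. With probability greater than $1-\delta$,*

$$J(\pi)-J(\widetilde\pi)\le2\eta\,\Gamma(\pi)\qquad\text{for every policy }\pi.$$

*In particular, for $C_{\rm SR}=2\sqrt\alpha$ we have $\mathbb P(J(\pi^\star)-J(\widetilde\pi)\le\varepsilon)>1-\delta$ whenever*

$$N\ \ge\ \frac{16\,\alpha\,(C_\delta+B_{\max}^2)}{\varepsilon^2}\,\Gamma(\pi^\star)^2.\tag{2}$$

The term $N_{\rm MaxMin}$ is absent, and ties between groups are allowed. When $\min\{K,U\}=1$, the theorem gives Claim 2.2 with universal constants, under the conventions of Section 2. Otherwise it gives the claim with constants that depend on $\kappa$ and $U$ alone.

Theorem 4.1 widens the penalty in (1). One can also leave MBG's algorithm untouched, with any constant $C_{\rm SR}$, at the price of a term of lower order in $1/\varepsilon$. This supplement uses the curvature of the KL penalty, an idea exploited for a single reward by Zhao et al. (2024).

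**Proposition 4.2 (Arbitrary width).** *Let Assumption 2.1 hold, let $0\le C_{\rm SR}\le2\sqrt\alpha$, and put $\Lambda\triangleq\max_{x,y}\|\phi(x,y)\|_{(\Sigma+\lambda I)^{-1}}$. Then $\mathbb P(J(\pi^\star)-J(\widetilde\pi)\le\varepsilon)>1-\delta$ whenever*

$$N\ \ge\ \alpha\,(C_\delta+B_{\max}^2)\,\max\Big\{\frac{256\,\Gamma(\pi^\star)^2}{\varepsilon^2},\ \frac{32\,\Lambda^2}{\beta\varepsilon}\Big\}.$$

**The price of imbalance.** Once $K\ge2$, a minority can own a column of $B^\star$ about which the other groups reveal nothing.

**Theorem 4.3 (Lower bound).** *Let $K,U\ge2$ and $m\ge d\ge1$ be integers. Put $\varepsilon\triangleq1/(160\sqrt m)$ and $\delta\triangleq1/4$. There are instances indexed by $s\in\{\pm1\}^d$ that satisfy Assumption 2.1 with $L_{\max}=B_{\max}=1$, differ only in $\theta_U^\star$, and have the following properties.*

1. *Fix any design in which group $U$ labels at most $m$ comparisons per prompt. If $s$ is uniformly random, the output $\widehat\pi$ of any algorithm satisfies*
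$$\mathbb P\big(J(\pi^\star)-J(\widehat\pi)>\varepsilon\big)\ \ge\ 2/7\ >\ \delta.$$
2. *In every instance $u^\star$ is unique and $\Delta_{\min}>1/5$. If $\Sigma\succeq I/(4d)$, then $N^{\rm SR}=O(d^2m)$, regardless of $N$.*
3. *There are designs as in part 1, with $\Sigma=I/d$ and with $N$ and $\kappa$ arbitrarily large, on which every instance satisfies*
$$N\ \ge\ c\,\kappa\,(C_\delta+B_{\max}^2)\,\Gamma(\pi^\star)^2/\varepsilon^2$$
*for a universal constant $c>0$.*

*Consequently, Claim 2.2 is false for all $K,U\ge2$. It remains false when the responses are sampled from $\pi_{\rm ref}$, even if the minority holds a fixed, sufficiently small share of the data.*

MBG's Lemma 3.3 is therefore false too, since the argument of Appendix B would derive Claim 2.2 from it on these instances.

Parts 1 and 3 show that the factor $\alpha$ in (2) cannot be reduced below a constant multiple of $\kappa$. For $K\ge U\ge2$, which covers all of MBG's experiments, (2) is thus sharp in the worst case at constant confidence, up to the factor $1+(\log U)/d$. For $1<K<U$, a factor $U$ separates our bounds, and we do not know how much of it the joint MLE needs. A learner can always avoid this loss by running the algorithm with $K=U$, which preserves Assumption 2.1.

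**Performance comparison.** MBG's other theorem (their Theorem 3.4) assumes that a reward gap $\xi_u$ is positive. This gap is an infimum over a class containing $B=0$, so it equals zero and that theorem is vacuous.

Its inequality with $\xi_u=0$ does hold once $C_{\rm SR}\ge2\sqrt\alpha$. Let $J_u(\pi)\triangleq\langle\mu(\pi),\theta_u^\star\rangle$. Let $\underline J_u(\pi)$ be the minimum of $\langle\mu(\pi),\theta\rangle$ over all $\theta$ with $\|\theta\|\le B_{\max}$ and $\|\theta-\widehat\theta_u\|_{\Sigma+\lambda I}\le\eta$. On the event of Lemma 3.1 this set contains $\theta_u^\star$, so $J_u-2\eta\Gamma\le\underline J_u\le J_u$. Hence a maximizer $\widehat\pi_u$ of $\underline J_u$ satisfies, for every $\pi$,

$$J_u(\widehat\pi_u)-J_u(\pi)\ \ge\ -2\eta\,\Gamma(\pi)\ \ge\ -2\eta\,\mathbb E_{x\sim\rho}\big\|\mathbb E_{y\sim\pi(\cdot|x)}\phi(x,y)\big\|_{(\Sigma+\lambda I)^{-1}}.$$

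Their inequality is the case in which $\pi$ is the pessimistic MaxMin-RLHF policy of group $u$.

## 5 Conclusions

The max-min objective requires no identification of the worst-off group, and so carries no entropy-gap cost. Its real cost is the imbalance $\kappa$, which a shared representation alone cannot remove in the worst case. This does not contradict MBG's empirical gains. Explaining them will take an additional assumption that ties the minority's traits to those of the other groups.

## Organization of the Appendix

Appendices A and B form the complete proof of Theorem 4.1. Appendix C proves Proposition 4.2, and Appendix D proves the lower bound. We use two textbook facts.

* *Hoeffding's lemma:* a centered random variable $\zeta$ with values in an interval of length one satisfies $\mathbb Ee^{t\zeta}\le e^{t^2/8}$ for all real $t$.
* *Pinsker's inequality* (Appendices C and D only): $D_{\rm KL}(p\|q)\ge\frac12\|p-q\|_1^2$.

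## A Proof of Lemma 3.1

Let $t_i\triangleq\langle a_i,\theta_{u_i}^\star\rangle$ be the true logits, $v_i\triangleq\langle a_i,\widehat\theta_{u_i}-\theta_{u_i}^\star\rangle$ their estimation errors, and $\zeta_i\triangleq z_i-\sigma(t_i)$ the label noise.

The negative log-likelihood of label $i$ at logit $t$ is $\ell_i(t)=\log(1+e^t)-z_it$. It satisfies $\ell_i'(t_i)=-\zeta_i$, and $\ell_i''=\sigma'\ge\gamma$ on $[-2L_{\max}B_{\max},2L_{\max}B_{\max}]$. This interval contains $t_i$ and $t_i+v_i$, because every admissible $Bw$ has norm at most $B_{\max}$. The MLE fits at least as well as the truth, so Taylor's theorem gives

$$0\ \ge\ \sum_i\big(\ell_i(t_i+v_i)-\ell_i(t_i)\big)\ \ge\ -\langle\zeta,v\rangle+\frac\gamma2\|v\|^2.$$

The vector $v$ lies in the subspace $\{(\langle a_i,b_{u_i}\rangle)_{i\in[N]}:b_1,\dots,b_U\in\mathbb R^d\}$. This subspace is fixed by the design and has dimension at most $Ud$. Let $P$ be the orthogonal projection onto it. Then $\langle\zeta,v\rangle\le\|P\zeta\|\,\|v\|$, and hence $\|v\|\le2\|P\zeta\|/\gamma$.

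Let $g$ be an independent standard Gaussian vector in $\mathbb R^N$. The Gaussian moment generating function, followed by Hoeffding's lemma conditionally on $g$, gives

$$\mathbb E\,e^{\|P\zeta\|^2}=\mathbb E\,e^{\sqrt2\langle\zeta,Pg\rangle}\le\mathbb E\,e^{\|Pg\|^2/4}=2^{\operatorname{rank}(P)/2}<e^{Ud}.$$

By Markov's inequality, with probability greater than $1-\delta$,

$$\|v\|^2\le\frac{4\,(Ud+\log(1/\delta))}{\gamma^2}.\tag{3}$$

For every $u$, the definition of $\kappa$ gives

$$N\|\widehat\theta_u-\theta_u^\star\|^2_{\Sigma+\lambda I}\ \le\ \kappa\,\|\widehat\theta_u-\theta_u^\star\|_{V_u}^2\ \le\ \kappa\Big(\sum_{i:\,u_i=u}v_i^2+4B_{\max}^2\Big).\tag{4}$$

Together, (3) and (4) prove the lemma with $\alpha=\kappa U$, for every $K$. The two smaller values of $\alpha$ follow.

* If $K=1$, all groups share one parameter, both in truth and in the MLE. Merge them into one group, for which $\kappa=U=1$.
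* If $K\ge U$, every $U$-tuple of vectors of norm at most $B_{\max}$ is admissible, as each group can be given its own column. So each $\widehat\theta_u$ is an MLE for group $u$ alone. Apply (3) to each group separately with failure probability $\delta/U$. By a union bound, $\sum_{i:u_i=u}v_i^2\le4(d+\log(U/\delta))/\gamma^2\le4(1+\frac{\log U}{d})C_\delta$ for all $u$. Now use (4). ∎

## B Proof of Theorem 4.1

On the event of Lemma 3.1, Cauchy–Schwarz gives $|\langle\mu(\pi),\widehat\theta_u-\theta_u^\star\rangle|\le\eta_0\Gamma(\pi)$ for all $u$ and $\pi$. Taking minima over $u$ preserves this bound, so

$$J(\pi)-\eta_0\Gamma(\pi)\ \le\ \widehat J(\pi)\ \le\ J(\pi)+\eta_0\Gamma(\pi).\tag{5}$$

Since $\eta\ge\eta_0$, relations (5) and (1) give, for every $\pi$,

$$J(\widetilde\pi)\ \ge\ \widehat J(\widetilde\pi)-\eta\Gamma(\widetilde\pi)\ \ge\ \widehat J(\pi)-\eta\Gamma(\pi)\ \ge\ J(\pi)-2\eta\Gamma(\pi).$$

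For $C_{\rm SR}=2\sqrt\alpha$, condition (2) says exactly that $2\eta\Gamma(\pi^\star)\le\varepsilon$. ∎

## C Proof of Proposition 4.2

Work on the event of Lemma 3.1. Put $G\triangleq J(\pi^\star)-J(\widetilde\pi)$ and $D^2\triangleq\mathbb E_{x\sim\rho}\|\widetilde\pi(\cdot|x)-\pi^\star(\cdot|x)\|_1^2$. The triangle and Jensen inequalities give $\Gamma(\widetilde\pi)\le\Gamma(\pi^\star)+\Lambda D$. Since $0\le\eta\le\eta_0$, relations (5) and (1) yield

$$G\ \le\ (\eta_0+\eta)\Gamma(\pi^\star)+(\eta_0-\eta)\Gamma(\widetilde\pi)\ \le\ 2\eta_0\Gamma(\pi^\star)+\eta_0\Lambda D.$$

For distributions $p,q\ll r$ with midpoint $\bar p$, Pinsker's inequality gives

$$\tfrac12D_{\rm KL}(p\|r)+\tfrac12D_{\rm KL}(q\|r)-D_{\rm KL}(\bar p\|r)=\tfrac12D_{\rm KL}(p\|\bar p)+\tfrac12D_{\rm KL}(q\|\bar p)\ge\tfrac18\|p-q\|_1^2.$$

A minimum of linear functions is concave, so

$$J(\pi^\star)\ \ge\ J\big(\tfrac12\pi^\star+\tfrac12\widetilde\pi\big)\ \ge\ \tfrac12J(\pi^\star)+\tfrac12J(\widetilde\pi)+\tfrac18\beta D^2.$$

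Thus $D\le2\sqrt{G/\beta}$, and therefore $\eta_0\Lambda D\le G/2+2\eta_0^2\Lambda^2/\beta$. We conclude that

$$G\le4\eta_0\Gamma(\pi^\star)+4\eta_0^2\Lambda^2/\beta.$$

The stated sample size makes each term at most $\varepsilon/2$. ∎

## D Proof of Theorem 4.3

**The instances.** Let $\mathcal X=[d]$ and $\mathcal Y=\{0,1\}$, with $\rho$ and $\pi_{\rm ref}$ uniform. Let $\phi(x,y)=y\,e_x$, where $e_x$ is the $x$-th standard basis vector. Set

$$\beta=\frac1{2\sqrt m},\qquad\theta_U^\star=\beta s,\qquad\theta_u^\star=2\beta\mathbf 1\quad(u<U).$$

These vectors have norm at most $\sqrt{d/m}\le1$. Take $\beta s$ and $2\beta\mathbf 1$ as two columns of $B^\star$, and let any other columns be zero. Then Assumption 2.1 holds.

Write $p_x\triangleq\pi(1|x)$. Group $U$ receives $\frac\beta d\sum_xs_xp_x$, and every other group receives $\frac{2\beta}d\sum_xp_x$. So group $U$ always attains the minimum, and

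$$J(\pi)=\frac\beta d\sum_x\Big(s_xp_x-D_{\rm KL}\big({\rm Ber}(p_x)\,\|\,{\rm Ber}(\tfrac12)\big)\Big).$$

The summand for $x$ is maximized at $p_x=\sigma(s_x)$, with value $\log\frac{1+e^{s_x}}2=\frac{s_x}2+\log\cosh\frac12$.

Call a prompt $x$ *wrong* if $s_x(p_x-\frac12)\le0$. The summand of a wrong prompt is at most $s_x/2$. Hence, if a fraction $F$ of the prompts is wrong,

$$J(\pi^\star)-J(\pi)\ \ge\ \beta F\log\cosh\tfrac12\ \ge\ 0.12\,\beta F.\tag{6}$$

**Part 1.** Flipping $s_x$ changes the law of at most $m$ labels, each between ${\rm Ber}(\sigma(\beta))$ and ${\rm Ber}(\sigma(-\beta))$. The KL divergence between these two laws is $\beta\tanh(\beta/2)\le\beta^2/2$. So the two laws of the dataset have divergence at most $m\beta^2/2=1/8$. By Pinsker's inequality, their total variation distance is at most $1/4$.

Every policy is wrong at $x$ for at least one value of $s_x$. The two probabilities that $\widehat\pi$ is wrong at $x$ therefore sum to at least $3/4$. Averaging over $s$ and $x$ gives

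$$\tfrac38\ \le\ \mathbb EF\ \le\ \tfrac18+\tfrac78\,\mathbb P\big(F\ge\tfrac18\big).$$

Thus $F\ge1/8$ with probability at least $2/7$. On this event, (6) gives a loss greater than $\beta/80=\varepsilon$.

**Part 2.** Under $\pi^\star$ every $p_x$ is positive, so group $U$ is the unique worst-off group. Its Gibbs distribution at $x$ is ${\rm Ber}(\sigma(s_x))$, with entropy $0.582\ldots$. Every other group has ${\rm Ber}(\sigma(2))$, with entropy $0.365\ldots$. So $\Delta_{\min}=0.216\ldots$, and the factor $f(\cdot)$ in Claim 2.2 is an absolute constant.

We have $C_\delta=O(d)$, $\beta^{-2}=4m$ and $\|\mu(\pi^\star)\|^2\le1/d$. If $\Sigma\succeq I/(4d)$, then $\|\phi\|^2_{(\Sigma+\lambda I)^{-1}}\le4d$ and $\Gamma(\pi^\star)^2\le4$. Hence $\psi_u=O(d^2m)$ and $C_\delta\Gamma(\pi^\star)^2/\varepsilon^2=O(dm)$. This gives $N^{\rm SR}=O(d^2m)$.

**Part 3.** Fix an integer $M\ge Um$. On each prompt, present the pair $(1,0)$ exactly $M$ times: $m$ times to group $U$, and at least $m$ times to every other group. Then

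$$N=dM,\qquad\Sigma=I/d,\qquad\kappa=\frac{M+1}{m+1},\qquad\Gamma(\pi^\star)^2\le1.$$

It follows that $\kappa(C_\delta+B_{\max}^2)\Gamma(\pi^\star)^2/\varepsilon^2=O(\kappa dm)=O(N)$. Both $N$ and $\kappa$ grow without bound with $M$.

**Failure of Claim 2.2.** For large $M$, the designs of part 3 satisfy $N\ge N^{\rm SR}$ by part 2. By part 1, the algorithm fails on some instance with probability greater than $\delta$. This contradicts the claim.

For sampled responses, take $d=1$, give group $U$ exactly $m$ comparisons, and draw all responses independently from $\pi_{\rm ref}$. Then $N\Sigma\sim{\rm Bin}(N,\frac12)$, so $\Sigma\ge1/4$ with probability at least $1-e^{-N/8}$. On this event, part 2 gives $N^{\rm SR}\le Cm$ for a constant $C$ independent of $m$ and $N$.

Take $N\ge\max\{Cm,17\}$ and average part 1 over the design. For some $s$,

$$\mathbb P\big(N\ge N^{\rm SR}\ \text{ and }\ J(\pi^\star)-J(\widehat\pi)>\varepsilon\big)\ \ge\ \tfrac27\big(1-e^{-N/8}\big)\ >\ \delta.$$

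In particular, this applies to $m=\lfloor qN\rfloor$ for any fixed minority share $0<q\le\min\{1/C,1/U\}$ and all large $N$. ∎
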